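# Treatment Effect Bias from Balance Checking: Blinded Analysts Need Neither Malice nor Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome blinding lets analysts inspect covariates and treatments, so that they can adjust for whatever looks imbalanced. Blinding is known to fail against a malicious analyst who can predict the outcomes. We ask whether it protects an analyst who has no agenda, knows nothing about the outcome, and only checks balance. It does not. In a linear model where all $2^p$ adjustment sets give exactly unbiased estimators, we derive the bias from adjusting for the covariates that fail a balance test. At the usual 5% threshold, it can reach 99.95% of the bias of an analyst who sees the outcomes and reports the largest estimate. If balance is rechecked until every covariate passes, it can still reach 85%. Even without confounding, balance checking can produce large false positive rates, and stepwise selection can err by order $\sqrt p$ standard errors, the largest order that snooping can achieve. Finally, we show that enforcing balance by projection avoids these failures, with a finite sample guarantee for any number of covariates.

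## 1 Introduction

A statistical safeguard has two jobs. It should restrain an analyst who wants a particular answer, and it should keep an analyst who wants the right answer from going astray.

Under *outcome blinding* (Rubin, 2001, 2007, 2008), an analyst may study covariates and treatments freely, but must fix the analysis before any outcome is revealed. The main use of this freedom is *balance checking*. Published recipes include keeping the covariates whose marginal association with treatment exceeds a threshold (Hirano and Imbens, 2001), refitting until balance is reached (Dehejia and Wahba, 1999), and adding covariates one at a time (Imbens and Rubin, 2015, Chapter 13).

Fisher (2020) showed that blinding fails at the first job. A malicious blinded analyst who can approximately predict the outcomes can produce nearly as much bias as one who snoops on them. He suggested that such bias needs malice or self-interest, so that blinding may still do the second job. We test this suggestion by applying his comparison to an analyst who does nothing but check balance.

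Earlier work gives little reason to expect a large effect. Balance tests have long been criticized in randomized trials (Senn, 1994; Mutz et al., 2019), but with one covariate, adjusting after a failed test is conservative (Permutt, 1990). Zhao and Ding (2024) study a single test that decides whether to adjust for all covariates or none, and find losses of efficiency and possible undercoverage. Sarfati and Vilfort (2026) study distortions from screening on diagnostics. Stensrud (2026) gives examples in which outcome-dependent choices among valid models lower 95% coverage to about 90%. Severe failures are known when selection may omit a true confounder (Leeb and Pötscher, 2005; Belloni et al., 2014), or when it seeks significance (Berk et al., 2013). Our analysts do neither. The mechanism we study is regression to the mean, which also affects pretesting and matching in difference-in-differences designs (Daw and Hatfield, 2018; Roth, 2022). To our knowledge, it has not been shown to make a blinded analyst as inaccurate as a snooping one.

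Namely, we derive the ratio of balance checking bias to snooping bias, and show that it can be nearly one (Section 3.1). We then remove all confounding, and show that large errors remain for one-pass rules (Section 3.2) and for stepwise selection (Section 3.3). Section 4 evaluates the resulting formulas.

These failures can be avoided without giving up balance. In Section 5 we prove that the smallest reweighting that passes every check admits a valid test, whatever the number and correlation of the covariates. Section 6 discusses limitations. Proofs appear in the supplementary materials.

## 2 Notation & assumptions

Let $\mathbf A\in\{0,1\}^n$ be the treatment indicators, let $\mathbf Y$ be the outcomes, and let $\mathbf X_1,\dots,\mathbf X_p$ be the columns of the covariate matrix $\mathbf X$. Higher outcomes are better, and $\Delta$ is a constant treatment effect. There may also be a known confounder $\mathbf C$, which every analysis adjusts for. We condition on $\mathbf A$ and $\mathbf C$.

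Let $\mathbf B$ contain the columns that are always included: $\mathbf 1$, and $\mathbf C$ if present. Assume $[\mathbf B,\mathbf A]$ has full column rank. Let $M$ be the projection orthogonal to $\mathbf B$, and put
$$\omega=\|\mathbf A-\bar A\mathbf 1\|,\qquad \tilde\omega=\|M\mathbf A\|.$$
With equal arms, $\omega=\sqrt n/2$. We write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

Throughout, we assume
$$[\mathbf X,\ \mathbf Y-\Delta\mathbf A]=\mathbf B\Gamma+\mathbf Z,\tag{1}$$
where $\Gamma$ is fixed and the rows of $\mathbf Z$ are independent, centered normal vectors with a common nonsingular covariance. Thus, there is no confounding beyond $\mathbf C$. Except in Section 5, we assume $p\le n-4$.

For $S\subseteq\{1,\dots,p\}$ and any vector $\mathbf V$, let $d_S(\mathbf V)$ be the coefficient of $\mathbf A$ in the ordinary least squares (OLS) regression of $\mathbf V$ on $(\mathbf B,\mathbf A,\mathbf X_S)$. Let $t_S(\mathbf V)$ be its usual t-statistic. Under Eq (1), **every** fixed $S$ gives an unbiased estimator $d_S(\mathbf Y)$, and $t_S:=t_S(\mathbf Y-\Delta\mathbf A)$ has an exact t distribution. A *false positive* is a rejection of the true $\Delta$ by the two-sided test that treats the selected set as fixed.

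### 2.1 Problem statement: comparing conscientious and snooping analysts

Following Fisher (2020), a snooping analyst reports
$$\hat\Delta_{\text{snoop}}=\max_S d_S(\mathbf Y).$$

A *conscientious* analyst picks $S$ from balance statistics alone. Let $T_j$ be the pooled two-sample t-statistic comparing $\mathbf X_j$ across arms, as found in a table of baseline characteristics. After adjustment for $S$, the remaining imbalance in $\mathbf X_j$ is measured by $t_S(\mathbf X_j)$. Fix a threshold $\tau>0$. We consider four rules.

- (Top) Adjust for the single covariate with the largest $|T_j|$.
- (Check) Adjust for $\hat S=\{j:|T_j|>\tau\}$.
- (Recheck) Start from $\hat S$. Add every omitted $j$ with $|t_S(\mathbf X_j)|>\tau$, and repeat until none remain.
- (Step) Start from $\emptyset$. Add the omitted $j$ with the largest $|t_S(\mathbf X_j)|$, for as long as this value exceeds $\tau$.

The resulting estimates are $\hat\Delta_{\text{top}}$, $\hat\Delta_{\text{check}}$, $\hat\Delta_{\text{recheck}}$ and $\hat\Delta_{\text{step}}$. None of the rules uses the outcomes, or any information about how covariates relate to outcomes.

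## 3 Analytical comparisons of conscientious and snooping errors

### 3.1 Bias when every candidate is unbiased

We begin with a confounder, such as age, that is correctly adjusted for, and many risk factors that are mildly related to it. Scale $\mathbf C$ so that $\|\mathbf C-\bar C\mathbf 1\|^2=n$, and let $r$ be its sample correlation with $\mathbf A$. All parameters may vary with $n$.

**Theorem 1.** (Bias ratio) *Suppose that the following conditions hold.*

1. *(One confounder) With $\mathbf E_1,\dots,\mathbf E_p,\boldsymbol\epsilon$ independent $N(0,I_n)$ vectors, and $\|\beta\|_2=\rho\in(0,1)$,*
$$\mathbf X_j=h_j\mathbf C+\mathbf E_j,\qquad \mathbf Y=\Delta\mathbf A+\gamma\mathbf C+\sum_j\beta_j\mathbf E_j+\sqrt{1-\rho^2}\,\boldsymbol\epsilon.$$
2. *(Mild correlations) $\max_j|h_j|\to0$ and $\limsup|r|<1$.*

*Let $m_j=h_jr\sqrt n$ be the systematic part of $T_j$, and let $b(m)=\varphi(\tau+m)-\varphi(\tau-m)$. Under these conditions,*
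$$E[\hat\Delta_{\text{check}}]-\Delta=\frac{\sum_j\beta_j\,b(m_j)+o(\|\beta\|_1)}{\omega}.\tag{2}$$
*If also $p/\sqrt n=o(\|\beta\|_1)$, then*
$$\frac{E[\hat\Delta_{\text{check}}-\Delta]}{E[\hat\Delta_{\text{snoop}}-\Delta]}=\sqrt{1-r^2}\;\frac{\sum_j\beta_j\,b(m_j)}{\varphi(0)\,\|\beta\|_1}+o(1).\tag{3}$$

To see why, note that a raw imbalance has a systematic part and a chance part. A covariate is flagged mostly when the two parts point the same way. Adjusting for $\mathbf C$ removes every systematic part, and adjusting for $\hat S$ removes the flagged chance parts. The chance parts that remain mostly point the other way.

The analyst therefore overcorrects. If treated patients are older, and harmful risk factors increase with age, then $b(m_j)<0$ and $\beta_j<0$, so the bias favors treatment. Changing the threshold does not remove the effect, since $b(m)\ne0$ for every $m\ne0$ and every $\tau>0$.

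When $|m_j|$ is near $\tau$, a covariate is flagged almost exactly when its chance part has one particular sign. This is how a snooping analyst would choose.

**Corollary 1.** (Conscientious analysts can match snooping analysts) *In Theorem 1, let $|\beta_j|=\rho/\sqrt p$ with $\rho$ fixed, and let $m_j=-\tau\operatorname{sign}(\beta_j)$. Suppose that $p\to\infty$, $r\to0$ and $nr^2\to\infty$.*

*(a) If $p=o(n)$, the ratio in Eq (3) tends to $1-e^{-2\tau^2}$.*

*(b) If $p=o(\sqrt n)$, the corresponding ratio for $\hat\Delta_{\text{recheck}}$ tends to $1-e^{-\tau^2/2}$.*

*(c) If $p/n\to\pi_0\in(0,1)$ and the arms are equal, the bias of $\hat\Delta_{\text{check}}$ tends to $2\rho\sqrt{\pi_0}\{\varphi(0)-\varphi(2\tau)\}>0$.*

*In (a) and (b), the false positive rate tends to one.*

At $\tau=1.96$, the ratios in (a) and (b) are $0.9995$ and $0.853$. No analyst choosing among these estimators can have a ratio above one. In (b), every omitted covariate passes the final balance check. In (c), the bias does not vanish with the sample size.

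### 3.2 Errors without confounding

One might blame the use of raw imbalances in a confounded study. We therefore remove $\mathbf C$, as in a randomized trial. Each rule in Section 2.1 is then unbiased by symmetry. Its errors, however, can be as large as a snooping analyst's.

**Theorem 2.** (Correlated covariates) *Suppose that the following conditions hold.*

1. *(No confounding) $\mathbf B=\mathbf 1$.*
2. *(Equal correlations) For fixed $h,\rho\in(0,1)$ and $s=\sqrt{1-h^2}$, and independent $N(0,I_n)$ vectors $\mathbf F,\mathbf E_1,\dots,\mathbf E_p,\boldsymbol\epsilon$,*
$$\mathbf X_j=h\mathbf F+s\mathbf E_j,\qquad \mathbf Y=\Delta\mathbf A+\rho\mathbf F+\sqrt{1-\rho^2}\,\boldsymbol\epsilon.$$
3. *(Many covariates) $p\to\infty$ and $p=o(n)$.*

*Under these conditions, we have the following.*

*(a) The false positive rate of the Top rule tends to one, and*
$$\frac{|\hat\Delta_{\text{top}}-\Delta|}{\max_j d_{\{j\}}(\mathbf Y)-\Delta}\to1\quad\text{in probability.}$$

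*(b) For the Check rule, with $H$ and $\xi$ independent standard normal variables,*
$$\omega(\hat\Delta_{\text{check}}-\Delta)\Rightarrow\rho\,\psi_h(H)+\sqrt{1-\rho^2}\,\xi,\qquad t_{\hat S}\Rightarrow\frac{\rho\,\psi_h(H)}{\sqrt{1-\rho^2}}+\xi,\tag{4}$$
*where*
$$\psi_h(H)=-\frac sh\cdot\frac{\varphi(x_-)-\varphi(x_+)}{\bar\Phi(x_-)+\bar\Phi(x_+)},\qquad x_\pm=\frac{\tau\pm hH}{s}.$$
*The limiting false positive rate always exceeds the nominal level. As $h\to0$,*
$$\psi_h(H)\to-\lambda_\tau H,\qquad \lambda_\tau=\tau\varphi(\tau)/\bar\Phi(\tau).$$

Part (a) uses the one-covariate estimators studied by Fisher (2020). Adjusting for the most imbalanced covariate produces an error of the same size as snooping does, with a random sign.

In part (b), $H$ is the chance imbalance in the latent factor $\mathbf F$. An analyst who ignores the covariates incurs the error $\rho H+\sqrt{1-\rho^2}\,\xi$. The flagged covariates exaggerate the imbalance in $\mathbf F$, and regression takes them at face value. With weak correlations and $\tau=1.96$, checking replaces $H$ by $-4.58H$, while also shrinking the reported standard error.

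### 3.3 Analysts who add one covariate at a time

The Step rule refits after every addition, so it can notice an overcorrection and undo it. It has no general guarantee either.

**Theorem 3.** (Stepwise selection) *Let $\mathbf B=\mathbf 1$, and fix $\tau>0$ and $\rho\in(0,1)$. There is a constant $c>0$ with the following property. For every $\varepsilon>0$ and every sufficiently large $p$ divisible by four, there is a model of the form (1), in which the covariates explain a proportion $\rho^2$ of the outcome variance, such that the set $S_{\text{step}}$ chosen by the Step rule satisfies*
$$\liminf_{n\to\infty}P\left(|t_{S_{\text{step}}}|\ge c\sqrt p\right)\ge1-2\bar\Phi(\tau)-\varepsilon.\tag{5}$$
*Conversely, in any fixed model of the form (1), $\max_S|t_S|$ is at most $(\chi^2_{p+1})^{1/2}+o_P(1)$.*

In words, stepwise balancing can err by the largest order available to any snooping analyst. The converse is Scheffé's bound, and Berk et al. (2013) showed that deliberate significance hunting can attain its order.

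The proof uses only the large sample values of the balance statistics. The logistic likelihood ratio statistics of Imbens and Rubin (2015) are asymptotically equal to their squares, and the threshold recommended there for linear terms corresponds to $\tau=1$. At that threshold, Eq (5) allows a false positive rate of 68%. At $\tau=1.96$, it allows 95%. Unlike Theorems 1 and 2, this construction uses nearly collinear covariates, and we do not claim that it is typical.

## 4 Numerical comparisons of conscientious and snooping errors

The values below come from evaluating the formulas above with $\tau=1.96$. They are not simulation results.

The first table gives the ratio in Eq (3) when $r\to0$ and $m_j=-m\operatorname{sign}(\beta_j)$. The bias is substantial over a wide range of systematic imbalances.

| Systematic imbalance $m$ | 0.5 | 1 | 1.96 | 3 | 4 |
|---|---|---|---|---|---|
| Share of snooping bias | 0.30 | 0.62 | 1.00 | 0.58 | 0.12 |

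For a sense of scale, take $n=1000$, $p=100$, $r=0.3$, $\rho^2=0.25$ and coefficients of equal size. Then $m=1.96$ corresponds to $|h_j|\approx0.21$, and the leading term of Eq (2) is about 1.9 standard errors of $d_\emptyset(\mathbf Y)$.

The second table evaluates Eq (4) as $h\to0$. It describes randomized studies with very many weakly correlated covariates.

| Explained variance $\rho^2$ | 0.25 | 0.5 | 0.75 |
|---|---|---|---|
| Root mean squared error, relative to no adjustment | 2.4 | 3.3 | 4.0 |
| False positive rate at nominal 5% | 49% | 68% | 81% |

## 5 Balance need not be harmful: another method to avoid bias

The rules above remove *all* of a flagged covariate's imbalance, so the estimate jumps whenever a statistic crosses the threshold. An alternative is to remove only as much imbalance as the checks require. Let $N=n-\operatorname{rank}(\mathbf B)\ge2$.

**Algorithm 1.** (Balancing by projection)

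1. (Adjust) Set $\tilde{\mathbf a}=M\mathbf A/\tilde\omega$.
2. (Project) Let $\mathbf w$ be the point nearest to $\tilde{\mathbf a}$ in
$$\mathcal K=\left\{\mathbf w\in\operatorname{range}(M):\ |\mathbf w^\top\mathbf X_j|\le\tau\|M\mathbf X_j\|/\sqrt N\ \text{ for all }j\right\}.$$
3. (Fit) Unblind the outcomes and report $\hat\Delta_{\text{proj}}=\mathbf w^\top\mathbf Y/\mathbf w^\top\mathbf A$. Test a value $\Delta_0$ using
$$R(\Delta_0)=\frac{\mathbf w^\top(\mathbf Y-\Delta_0\mathbf A)}{\|M(\mathbf Y-\Delta_0\mathbf A)\|}.$$

These weights are not new. They are a signed analogue of stable balancing weights (Zubizarreta, 2015), and they equal the residuals from a lasso regression of treatment on covariates (Zhang and Zhang, 2014). What we add is the following guarantee.

**Theorem 4.** (Projection is safe) *Suppose that Eq (1) holds, with any $p$ and any covariance. Let $u_1$ be the first coordinate of a uniform point on the unit sphere in $\mathbb R^N$.*

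*(a) The distribution of $\hat\Delta_{\text{proj}}$ is symmetric about $\Delta$.*

*(b) For $0\le x\le1$,*
$$P(|R(\Delta)|>x)\le P\left(|u_1|>x\sqrt{1-x^2/4}\right).\tag{6}$$

*(c) If $\limsup p/n<1$ and the last column of $\mathbf Z$ has bounded variance, then $\hat\Delta_{\text{proj}}-\Delta=O_P(1/\tilde\omega)$.*

The law of $u_1$ is the null distribution of the partial correlation between $\mathbf A$ and $\mathbf Y$ given $\mathbf B$. Comparing $|R|\sqrt{1-R^2/4}$ with the ordinary critical value therefore gives a valid finite sample test. The correction factor is $1-O_P(1/n)$.

This test is conservative, since it claims no precision gain from the covariates. Also, if some $\mathbf X_j$ is a true confounder, then the imbalance that $\mathcal K$ tolerates can still cause bias.

## 6 Discussion

Fisher (2020) found that blinding does not stop an analyst who has a motive and a good predictor. We have shown that neither is needed. Checking balance, which is the main reason for letting blinded analysts see the data, can by itself reproduce almost all of the bias from snooping. Because this bias needs no incentive, it also concerns analysts who report only to their own teams.

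Our models are normal and linear, and our estimators are OLS coefficients. This setting gives every candidate analysis exact validity, so that all distortion is due to selection. We have not proved analogous results for matching or inverse probability weighting. Corollary 1 describes an unfavorable alignment of coefficients, although Eq (2) applies to any alignment. It also remains open whether stepwise selection has errors bounded uniformly in $p$ when the covariates are well conditioned.

In practice, a balance table should not be used to decide which covariates enter a regression. Analysts can instead prespecify the adjustment set, or treat the balance requirements as constraints, as in Algorithm 1.

## Supplementary materials

### A. A uniform expansion

Let $\mathbf G$ be an $n\times q$ matrix of independent standard normal variables, and put $g=\mathbf G^\top\tilde{\mathbf a}\sim N(0,I_q)$. Let $L$ be the projection orthogonal to $(\mathbf B,\mathbf A)$, with rank $\nu$. Then $W=\mathbf G^\top L\mathbf G$ is a standard Wishart matrix with $\nu$ degrees of freedom, and is independent of $g$.

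For $u\in\mathbb R^q$ and a subspace $\mathcal V\subseteq\mathbb R^q$, write $u^\perp=u-P_{\mathcal V}u$. Let $d$ and $\widehat{\text{se}}$ be the coefficient of $\mathbf A$ and its standard error when $\mathbf Gu$ is regressed on $(\mathbf B,\mathbf A,\mathbf G\mathcal V)$.

**Lemma 1.** *If $q=o(n)$, then $\|W/\nu-I\|=O_P(\sqrt{q/n})$. Moreover, there is a variable $\kappa$, independent of $g$, with $E\kappa=O(\sqrt{q/n})$, such that simultaneously for all $u$ and $\mathcal V$,*
$$|\tilde\omega d-\langle u^\perp,g\rangle|\le\kappa\|u^\perp\|\|P_{\mathcal V}g\|,\qquad \tilde\omega\,\widehat{\text{se}}=\|u^\perp\|\left\{1+O_P(\sqrt{q/n})\right\}.$$

*Proof.* We use two facts about a $\nu\times q$ standard normal matrix.

- Its singular values all lie within $\sqrt q+x$ of $\sqrt\nu$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- For $\nu-q\ge4$ and $x\ge1$, the norm of its pseudoinverse exceeds $xe\sqrt\nu/(\nu-q+1)$ with probability at most $x^{-(\nu-q)}$ (Halko et al., 2011, Proposition 10.4).

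These give $E\|W-\nu I\|^2=O(qn)$ and $E\|W^{-1}\|^2=O(n^{-2})$. Set $\kappa=\|W^{-1}\|\|W-\nu I\|$. The claims about $W$ and $E\kappa$ follow.

Replacing $u$ by $u^\perp$ changes neither $d$ nor $\widehat{\text{se}}$. If the columns of $V$ are an orthonormal basis of $\mathcal V$, the analysis of covariance formulas give
$$\tilde\omega d=\langle u^\perp,g\rangle-g^\top V(V^\top WV)^{-1}V^\top Wu^\perp,$$
$$\tilde\omega^2\,\widehat{\text{se}}^2=\frac{\min_{v\in\mathcal V}(u^\perp-v)^\top W(u^\perp-v)}{\nu-\dim\mathcal V}\,(1+Q),\qquad Q=g^\top V(V^\top WV)^{-1}V^\top g.$$
The first bound follows because $V^\top Wu^\perp=V^\top(W-\nu I)u^\perp$. For the second, the minimum lies between $\lambda_{\min}(W)\|u^\perp\|^2$ and $\lambda_{\max}(W)\|u^\perp\|^2$, and $Q\le\|g\|^2\|W^{-1}\|=O_P(q/n)$. ∎

### B. Proof of Theorem 1

**An exact identity.** Write $d_S(\mathbf V)=\mathbf w_S^\top\mathbf V$. The vector $\mathbf w_S$ depends only on $(\mathbf E_j)_{j\in S}$. It is orthogonal to those columns and to $\mathbf 1$ and $\mathbf C$, and it satisfies $\mathbf w_S^\top\mathbf A=1$. Thus,
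$$d_S(\mathbf Y)-\Delta=\mathbf w_S^\top\Big(\sum_{j\notin S}\beta_j\mathbf E_j+\sqrt{1-\rho^2}\,\boldsymbol\epsilon\Big).$$
For nonempty $S$, the variable $(\tilde\omega\|\mathbf w_S\|)^{-2}$ is Beta with parameters $(n-2-|S|)/2$ and $|S|/2$. Hence $E\|\mathbf w_S\|<\infty$, as $p\le n-4$.

The event $\mathcal O_j=\{|T_j|\le\tau\}$ depends only on $\mathbf E_j$. It is unchanged if we reverse the sign of the component of $\mathbf E_j$ orthogonal to $(\mathbf 1,\mathbf A,\mathbf C)$. Therefore $\mathbf v_j=E[\mathbf E_j1(\mathcal O_j)]$ lies in the span of $(\mathbf 1,\mathbf A,\mathbf C)$. On that span, all the $\mathbf w_S$ act identically, so $\mathbf w_S^\top\mathbf v_j=\mathbf w_\emptyset^\top\mathbf v_j$.

For $j\notin S$, independence of the columns now gives
$$E[\mathbf w_S^\top\mathbf E_j\,1(\hat S=S)]=P(\hat S\setminus\{j\}=S)\,\mathbf w_\emptyset^\top\mathbf v_j.$$
The term in $\boldsymbol\epsilon$ has mean zero. Summing over $S$ and $j$,
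$$E[\hat\Delta_{\text{check}}]-\Delta=\frac1{\tilde\omega}\sum_j\beta_jE[\tilde e_j1(\mathcal O_j)],\qquad \tilde e_j=\tilde{\mathbf a}^\top\mathbf E_j.\tag{7}$$

**Evaluating the identity.** Let $e_j=(\mathbf A-\bar A\mathbf 1)^\top\mathbf E_j/\omega$. The variables $e_j$ and $\tilde e_j$ are jointly standard normal, with correlation $\sqrt{1-r^2}=\tilde\omega/\omega$. Also, $T_j=(m_j+e_j)/\hat s_j$, where $\hat s_j$ is the pooled standard deviation of $\mathbf X_j$.

The difference between $\hat s_j$ and the pooled standard deviation of $\mathbf E_j$ is at most $|h_j|\sqrt{n/(n-2)}$. So $\hat s_j\to1$ in probability, uniformly in $j$. Since $e_j$ has a bounded density, $\mathcal O_j$ and $\{|m_j+e_j|\le\tau\}$ differ on an event of probability $o(1)$, uniformly in $j$. By Cauchy–Schwarz,
$$E[\tilde e_j1(\mathcal O_j)]=\sqrt{1-r^2}\,E[e_j1(|m_j+e_j|\le\tau)]+o(1)=\sqrt{1-r^2}\,b(m_j)+o(1).$$
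Substituting in Eq (7) proves Eq (2).

**The snooping analyst.** Since $\|\beta\|_1\le\sqrt p$, the additional condition implies $p=o(n)$. Apply Lemma 1 with $\mathbf G=[\mathbf E_1,\dots,\mathbf E_p,\boldsymbol\epsilon]$, to obtain
$$\tilde\omega\{d_S(\mathbf Y)-\Delta\}=\sum_{j\notin S}\beta_j\tilde e_j+\sqrt{1-\rho^2}\,\tilde{\mathbf a}^\top\boldsymbol\epsilon+\text{rem}_S,\qquad E\max_S|\text{rem}_S|=O(p/\sqrt n).\tag{8}$$
The maximum of the sum over $S$ is $\sum_j(\beta_j\tilde e_j)_+$, which has expectation $\varphi(0)\|\beta\|_1$. Thus
$$\tilde\omega E[\hat\Delta_{\text{snoop}}-\Delta]=\varphi(0)\|\beta\|_1\{1+o(1)\},$$
and Eq (3) follows. ∎

### C. Proof of Corollary 1

Here $|h_j|=\tau/(|r|\sqrt n)\to0$ and $\|\beta\|_1=\rho\sqrt p$. Also, $\beta_jb(m_j)=|\beta_j|\{\varphi(0)-\varphi(2\tau)\}$. The limits in (a) and (c) follow from Eqs (3) and (2).

For (b), Lemma 1 gives
$$\max_S\max_{j\notin S}|t_S(\mathbf X_j)-\tilde e_j|=O_P(p/\sqrt n)=o_P(1).$$
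Since $r\to0$, we also have $\tilde e_j-e_j\to0$ in $L^2$, uniformly in $j$. Let $O$ be the set finally omitted by the Recheck rule, and let
$$O^*=\{j:|m_j+e_j|\le\tau,\ |e_j|\le\tau\}=\{j:0\le\operatorname{sign}(\beta_j)e_j\le\tau\}.$$
An index is in $O$ exactly when it passes every round of checks. Because the bound above is uniform in $S$, the probability that $j$ lies in exactly one of $O$ and $O^*$ tends to zero, uniformly in $j$.

By Cauchy–Schwarz, Eq (8), and the law of large numbers,
$$\frac{\tilde\omega(\hat\Delta_{\text{recheck}}-\Delta)}{\sqrt p}\to\rho\{\varphi(0)-\varphi(\tau)\}\quad\text{in }L^1.$$
Dividing by the snooping value $\rho\varphi(0)$ proves (b).

For the Check rule, the same argument applies with $O^*=\{j:|m_j+e_j|\le\tau\}$, and it requires only $p=o(n)$. The limit is then $\rho\{\varphi(0)-\varphi(2\tau)\}$. By Lemma 1, all standard errors are at most $\{1+o_P(1)\}/\tilde\omega$. Hence both t-statistics diverge. ∎

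### D. Proof of Theorem 2

Here $\tilde\omega=\omega$. Apply Lemma 1 with $\mathbf G=[\mathbf F,\mathbf E_1,\dots,\mathbf E_p,\boldsymbol\epsilon]$, and write $g=(H,e_1,\dots,e_p,\xi_0)$. Put $\delta_j=hH+se_j$. Then $T_j=\delta_j/\hat s_j$, and
$$\max_j|\hat s_j^2-1|\le\|W/\nu-I\|=o_P(1).$$

(a) For $S=\{j\}$, Lemma 1 gives, uniformly in $j$,
$$\omega\{d_{\{j\}}(\mathbf Y)-\Delta\}=\rho H+\sqrt{1-\rho^2}\,\xi_0-\{\rho h+o_P(1)\}\delta_j.$$
Both $\max_j\delta_j$ and $-\min_j\delta_j$ equal $s\sqrt{2\log p}\,\{1+o_P(1)\}$. So does $|\delta_j|$ at the index maximizing $|T_j|$. The numerator and denominator in (a) therefore both equal $\rho hs\sqrt{2\log p}\,\{1+o_P(1)\}/\omega$. The standard error is $O_P(1/\omega)$, so the t-statistic diverges in absolute value.

(b) With probability tending to one, $\hat S$ lies between the sets $\{j:|\delta_j|>\tau+\varepsilon\}$ and $\{j:|\delta_j|>\tau-\varepsilon\}$, for any fixed $\varepsilon>0$. Apply the law of large numbers given $H$, and let $\varepsilon\to0$. This gives
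$$\frac{|\hat S|}p=\bar\Phi(x_-)+\bar\Phi(x_+)+o_P(1),\qquad \frac1p\sum_{j\in\hat S}e_j=\varphi(x_-)-\varphi(x_+)+o_P(1).$$

Let $u$ be the coordinate vector of $\mathbf F$, and let $\mathcal V$ be spanned by the coefficient vectors of the selected covariates. Direct calculation gives
$$\|u^\perp\|^2=\frac1{1+|\hat S|h^2/s^2}=O_P(1/p),\qquad \langle u^\perp,g\rangle=\frac{H-(h/s)\sum_{j\in\hat S}e_j}{1+|\hat S|h^2/s^2}=\psi_h(H)+o_P(1).$$
The remainder in Lemma 1 is at most $\kappa\|u^\perp\|\|g\|=O_P(\sqrt{p/n})$. Hence $\omega d_{\hat S}(\mathbf F)=\psi_h(H)+o_P(1)$.

Given $\mathbf F$ and $\mathbf X$, the variable $\omega d_{\hat S}(\boldsymbol\epsilon)$ is centered normal with variance $1+Q=1+o_P(1)$. Finally, Lemma 1 shows that $\omega\,\widehat{\text{se}}\to\sqrt{1-\rho^2}$ for the outcome regression. This proves Eq (4).

Since $\psi_h(H)\ne0$ whenever $H\ne0$, the limiting t-statistic is a standard normal variable plus an independent, almost surely nonzero shift. Its two-sided rejection probability thus exceeds the nominal level. The limit as $h\to0$ follows from $\varphi(x_-)-\varphi(x_+)=2hH\tau\varphi(\tau)+o(h)$. ∎

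### E. Proof of Theorem 3

The converse follows from Lemma 1 with $q=p+1$, which gives $\max_S|t_S|\le\|g\|+o_P(1)$.

**Construction.** Let $p=4J$. Each unit has independent standard normal variables $F$, $\epsilon$, and $E_k,Q_k,V'_k,V''_k$ for $k\le J$. Put $V_k=(V_k'+V_k'')/\sqrt2$. For a small $\eta>0$, group $k$ consists of the covariates
$$X_{k1}=E_k,\quad X_{k2}=E_k+\eta F+\eta^2Q_k,\quad X_{k3}=E_k+\eta^2V_k,\quad X_{k4}=X_{k3}+\eta^3V_k'.$$
The outcome is $Y=\Delta A+\rho J^{-1/2}\sum_kV_k+\sqrt{1-\rho^2}\,\epsilon$. The joint covariance is nonsingular. Each $V_k$ is a linear function of the covariates, so they explain a proportion $\rho^2$ of the variance.

Identify each variable with its coefficient vector in $\mathbb R^{4J+2}$. Write $f,e_k,v_k,v_k',v_k'',\xi$ for the inner products of $F,E_k,V_k,V_k',V_k'',\epsilon$ with $g$. For fixed $J$ and $\eta$, Lemma 1 shows that each balance statistic is within $o_P(1)$ of its *score*
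$$z=\langle X^\perp,g\rangle/\|X^\perp\|,$$
where $X^\perp$ is the residual of the candidate on the selected span. We first follow the search that uses these scores.

**The search as $\eta\to0$.** Fix $J$ and a value of $g$ with $|f|<\tau$. Exclude the null set on which any comparison below is an equality.

We claim that no group ever contains $X_{k2}$ together with a second selected member. While this holds, the selected span converges to a direct sum of subspaces of $\operatorname{span}(E_k,V_k',V_k'')$, and $F^\perp=F+O(\eta)$. Now $X_{k2}$ differs from each other member of its group by $\eta F+O(\eta^2)$. Any addition that violated the claim would therefore have $|z|\to|f|<\tau$, and so is not made.

Consider one group, and drop the index $k$. Before any member is selected, its four scores are
$$e,\qquad e+\eta f+O(\eta^2),\qquad e+\eta^2v+O(\eta^4),\qquad e+\eta^2v+O(\eta^3),$$
whatever has been selected elsewhere. The group is thus entered exactly when $|e|>\tau$. Each addition has the largest absolute score within its own group. Let $\ell$ be the limit of $\langle V^\perp,g\rangle$ at the end of the search. There are three cases.

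(i) If $|e|<\tau$, nothing is selected. If $|e|>\tau$ and $ef>0$, only $X_2$ is selected. Either way, $\ell=v$.

(ii) Suppose $|e|>\tau$, $ef<0$ and $ev<0$. Then $X_1$ enters first, after which the residuals of $X_3$ and $X_4$ both have limiting direction $V$. So $V$ joins the limiting span exactly when $|v|>\tau$, and
$$\ell=\ell_0:=v\,1(|v|\le\tau).$$

(iii) Suppose $|e|>\tau$, $ef<0$ and $ev>0$. Then $X_3$ or $X_4$ enters first. The residual of the other has limiting direction $V'$, and the residual of $X_1$ has limiting direction $V$. If $|v'|>\max(|v|,\tau)$, then $V'$ joins next, after which the residual of $X_1$ has limiting direction $V''$. In that event,
$$\ell=\ell_1:=2^{-1/2}v''\,1(|v''|\le\tau).$$
Otherwise, $\ell=\ell_0$.

**The drift.** Suppose $f>0$. Case (i) contributes mean zero. Cases (ii) and (iii) both require $e<-\tau$, and they correspond to $v>0$ and $v<0$ respectively. The formula for $\ell$ in case (iii) is odd in $(v',v'')$. Therefore
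$$\mu_\tau:=E[\ell\mid f]=\bar\Phi(\tau)\,E[(\ell_0-\ell_1)1(\mathcal E)],\qquad \mathcal E=\{0<v<|v'|,\ |v'|>\tau\}.$$
Clearly $E[\ell_01(\mathcal E)]>0$. We check that $E[\ell_11(\mathcal E)]\le0$ by conditioning on $v'$.

- If $v'<-\tau$, then $v>0$ forces $v''>\tau$, so $\ell_1=0$.
- If $v'>\tau$, then $\mathcal E$ and $|v''|\le\tau$ together restrict $v''$ to the interval from $-\tau$ to $\min\{\tau,(\sqrt2-1)v'\}$. The integral of $x\varphi(x)$ over this interval is at most zero.

Hence $\mu_\tau>0$. For $f<0$, the mean is $-\mu_\tau$ by symmetry.

**Conclusion.** Given $f$, the $\ell_k$ are independent and identically distributed, with finite variance. As $\eta\to0$, the numerator of the outcome score tends to
$$\rho J^{-1/2}\sum_k\ell_k+\sqrt{1-\rho^2}\,\xi,$$
and its denominator is at most one. For large $J$, this numerator exceeds $\rho\mu_\tau\sqrt J/2$ in absolute value with probability at least $P(|f|<\tau)-\varepsilon/2$.

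Fix such a $J$. For almost every $g$ with $|f|<\tau$, the finitely many comparisons used above hold strictly once $\eta$ is small. We can therefore fix an $\eta$ for which, except on a further event of probability $\varepsilon/2$, they all hold and the outcome score exceeds $\rho\mu_\tau\sqrt J/3$ in absolute value. Strict inequalities survive the $o_P(1)$ errors of Lemma 1 as $n\to\infty$. This proves Eq (5) with $c=\rho\mu_\tau/6$. ∎

### F. Proof of Theorem 4

Write $\mathbf U=\mathbf Y-\Delta\mathbf A$. The set $\mathcal K$ is closed, convex and symmetric, and it contains a neighborhood of zero in $\operatorname{range}(M)$. Its projection map $\Pi$ is therefore odd and 1-Lipschitz, and $\mathbf w=\Pi(\tilde{\mathbf a})\ne0$. Since $0\in\mathcal K$, we have $\langle\mathbf w,\tilde{\mathbf a}\rangle\ge\|\mathbf w\|^2>0$. Thus,
$$\hat\Delta_{\text{proj}}-\Delta=\frac{\mathbf w^\top M\mathbf U}{\tilde\omega\langle\mathbf w,\tilde{\mathbf a}\rangle}.\tag{9}$$

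(a) Replacing $\mathbf Z$ by $-\mathbf Z$ preserves its distribution, leaves $\mathcal K$ and $\mathbf w$ unchanged, and reverses the sign of $M\mathbf U$.

(b) The distribution of $M[\mathbf X,\mathbf U]$ is invariant under orthogonal maps of $\operatorname{range}(M)$. Applying such a map to the data has the same effect on $R(\Delta)$ as applying its inverse to $\tilde{\mathbf a}$. We may therefore hold the data fixed, and treat $\tilde{\mathbf a}$ as uniform on the unit sphere.

The function $\phi(\mathbf a)=\langle\Pi(\mathbf a),M\mathbf U\rangle/\|M\mathbf U\|$ is odd and 1-Lipschitz, so $\{\phi\le0\}$ has measure at least one half. Every point with $\phi>x$ is at Euclidean distance more than $x$ from this set, and so at geodesic distance more than $\theta=2\arcsin(x/2)$.

Lévy's isoperimetric theorem states that the $\theta$-neighborhood of a set of measure at least one half is at least as large as that of a hemisphere (Ledoux, 2001, Section 2.1). Hence $P(\phi>x)\le P(u_1>\sin\theta)$, where $\sin\theta=x\sqrt{1-x^2/4}$. Adding the same bound for $-\phi$ gives Eq (6).

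(c) Let $P_X$ project onto the columns of $M\mathbf X$. The constraints defining $\mathcal K$ involve only $P_X\mathbf w$, so $(I-P_X)\mathbf w=(I-P_X)\tilde{\mathbf a}$. Therefore
$$\langle\mathbf w,\tilde{\mathbf a}\rangle\ge\|(I-P_X)\tilde{\mathbf a}\|^2=1-p/N+o_P(1),$$
where the equality holds because the squared norm is Beta with parameters $(N-p)/2$ and $p/2$. By (b), $R(\Delta)=O_P(N^{-1/2})$. Also, $\|M\mathbf U\|=O_P(\sqrt N)$. So the numerator of Eq (9) is $O_P(1)$, and the result follows. ∎
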